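\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{On an elementary proof of the central limit theorem for U-statistics of associated random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider bounded, stationary, associated observations $X_1,X_2,\dots$ with a bounded density, and a U-statistic whose kernel has bounded Hardy-Krause variation. We give a short, self-contained proof of the central limit theorem of Garg and Dewan (2015) for this statistic. Their condition that $\sum_j\Cov(X_1,X_j)^\gamma<\infty$ for some $0<\gamma<1/6$ is relaxed to $\sum_j\Cov(X_1,X_j)<\infty$.
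\end{abstract}

\noindent\textbf{Keywords}: {\it Association; Central limit theorem; Hardy-Krause variation; Kolmogorov distance; U-statistics.}

\section{Introduction}

This paper gives an elementary proof of the asymptotic normality of U-statistics with kernels of bounded Hardy-Krause variation. The observations are dependent in the following sense.

\begin{definition}
(Esary et al.\ (1967)) The random variables $X_1,X_2,\dots$ are associated if
\[
\Cov\big(u(X_1,\dots,X_n),\,v(X_1,\dots,X_n)\big)\ge0
\]
for every $n$ and all coordinate-wise nondecreasing $u,v$ for which the covariance exists.
\end{definition}

Throughout, $\{X_n,\,n\ge1\}$ is strictly stationary, associated and bounded. We take its values to lie in $[0,1]$. This loses nothing, since an increasing affine change of variable preserves all the hypotheses and conclusions below. Let $F$ be the law of $X_1$, let $F_n=n^{-1}\sum_{j\le n}\delta_{X_j}$ be the empirical law, and put $c_j=\Cov(X_1,X_j)\in[0,1]$. For a bounded symmetric Borel kernel $\rho$ on $[0,1]^2$, set
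\[
U_n=\binom n2^{-1}\sum_{1\le i<j\le n}\rho(X_i,X_j),\qquad
\rho_1(x)=\int\rho(x,y)\,dF(y),\qquad \theta=\int\rho_1\,dF.
\]
The decomposition of Hoeffding (1948) splits $U_n-\theta$ into a linear part and a remainder $R_n$:
\begin{equation}\label{H}
U_n-\theta=\frac2n\sum_{j=1}^n\big(\rho_1(X_j)-\theta\big)+R_n .
\end{equation}

\begin{definition}
For $f:[0,1]^d\to\mathbb R$ and a rectangle $B=\prod_i[s_i,t_i]$, let $\Delta_Bf$ be obtained by differencing $f$ between $s_i$ and $t_i$ in each coordinate. Thus, for $d=2$,
\[
\Delta_Bf=f(t_1,t_2)-f(s_1,t_2)-f(t_1,s_2)+f(s_1,s_2).
\]
The Vitali variation $\|f\|_V$ is the supremum of $\sum_B|\Delta_Bf|$ over finite divisions of $[0,1]^d$ into non-overlapping rectangles. The Hardy-Krause variation is $\|f\|_{HK}=\sum_J\|f^J\|_V$, where $J$ runs over the nonempty subsets of $\{1,\dots,d\}$ and $f^J$ is $f$ with the coordinates outside $J$ fixed at $1$.
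\end{definition}

For $d=1$ both notions are the usual total variation. A function with $\|f\|_{HK}<\infty$ is bounded, since $|f|\le|f(1,\dots,1)|+\|f\|_{HK}$.

Central limit theorems for $U_n$ under association were obtained, for various classes of kernels, by Dewan and Prakasa Rao (2001, 2002) and Garg and Dewan (2015, 2018a, 2018b). Our subject is Theorem 3.3 of Garg and Dewan (2015), which treats kernels with $\|\rho\|_{HK}<\infty$. The linear part of \eqref{H} is covered by Newman (1984), so the problem is to show that $\sqrt n\,R_n\to0$ in probability. Garg and Dewan expand $ER_n^2$ as a sum over four indices. They estimate its terms using the signed measures and covariance identity of Beare (2009), and inequalities of Lebowitz (1972) and Demichev (2014).

The earlier work closest to our method is that of Beutner and Z\"ahle (2012, 2014). In the 2014 paper, a two-dimensional integration by parts expresses the remainder as a quadratic functional of the empirical process, and the limit law is deduced from weak convergence of that process. Under association, this convergence is itself a substantial theorem; see Shao and Yu (1996), and Louhichi (2000), who assumes $c_j=O(j^{-\alpha})$ with $\alpha>4$. One could instead take expectations in their formula. That would still require the signed measure generated by $\rho$, the integration by parts, and a covariance inequality for indicators such as Demichev's.

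Our proof uses none of these tools. As in the classical von Mises method (Serfling (1980), Chapter 6), we bound $R_n$ by the squared Kolmogorov distance between $F_n$ and $F$. The main point is then the estimate of this distance. We approximate the indicators of half-lines by $m$ increasing ramp functions \emph{whose sum is the linear function $mx$}. All covariances between the ramps are nonnegative, so the single number $m^2c_j$ bounds their sum.

Section 2 contains two classical lemmas. The theorem is proved in section 3 and applied to Gini's mean difference in section 4. Section 5 concludes.

\section{Preliminaries}

Neither lemma in this section is new. We include their standard proofs so that the whole argument can be checked here.

For probability measures $P,Q$ on $[0,1]$ and $\nu=Q-P$, the Kolmogorov distance is
\[
D(\nu)=\sup\big\{|\nu(I)|:\ I=(t,1]\ \text{or}\ I=[t,1],\ 0\le t\le1\big\}.
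\]

\begin{lemma}\label{koksma}
(Koksma (1942/43)) If $g$ has bounded variation on $[0,1]$, then $|\int g\,d\nu|\le\|g\|_V\,D(\nu)$.
\end{lemma}

\begin{proof}
If $g$ is nondecreasing, then $\int g\,d\nu=\int_{g(0)}^{g(1)}\nu\{g>u\}\,du$ because $\nu$ has total mass zero, and the bound follows. In general, $g$ is a difference of two nondecreasing functions whose variations add up to $\|g\|_V$.
\end{proof}

\begin{definition}
(Newman (1984)) Write $u\ll\tilde u$ if $\tilde u+u$ and $\tilde u-u$ are coordinate-wise nondecreasing. Equivalently, $|u(y)-u(x)|\le\tilde u(y)-\tilde u(x)$ whenever $x\le y$ coordinate-wise.
\end{definition}

\begin{lemma}\label{newman}
(Newman (1980, 1984)) Let $f\ll\tilde f$ on $[0,1]$, with $\sum_j\Cov(\tilde f(X_1),\tilde f(X_j))<\infty$. Then the series $\sigma^2=\Var f(X_1)+2\sum_{j\ge2}\Cov(f(X_1),f(X_j))$ converges absolutely, and
\[
n^{-1/2}\sum_{j=1}^n\big(f(X_j)-Ef(X_1)\big)\xrightarrow{\mathcal L}N(0,\sigma^2).
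\]
\end{lemma}

\begin{proof}
Let $u\ll\tilde u$ and $v\ll\tilde v$ be functions of $(X_1,\dots,X_n)$. Adding the inequalities $\Cov(\tilde u+u,\tilde v\pm v)\ge0$ and $\Cov(\tilde u-u,\tilde v\mp v)\ge0$ gives
\begin{equation}\label{dom}
|\Cov(u,v)|\le\Cov(\tilde u,\tilde v).
\end{equation}
This proves the absolute convergence. Assume $Ef(X_1)=0$, and put
\[
S_n=\sum_{j\le n}f(X_j),\quad T_n=\sum_{j\le n}\tilde f(X_j),\quad \varphi_n(s)=Ee^{isS_n},\quad w_n=\Var T_n.
\]
Then $\Var(S_n)/n\to\sigma^2$, and $w_n/n$ has a finite limit $w$. We have $\cos(sS_p)\ll|s|T_p$ and $\sin(sS_p)\ll|s|T_p$, and the same holds for sums over any block of indices. Four applications of \eqref{dom}, with stationarity, give
\[
|\varphi_{p+q}(s)-\varphi_p(s)\varphi_q(s)|\le4s^2\Cov(T_p,T_{p+q}-T_p)=2s^2(w_{p+q}-w_p-w_q).
\]
Fix $\ell$ and write $n=k\ell+r$ with $0\le r<\ell$. Telescoping yields
\[
|\varphi_n(s)-\varphi_\ell(s)^k\varphi_r(s)|\le2s^2(w_n-kw_\ell-w_r).
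\]
Take $s=t/\sqrt n$. Since $\varphi_\ell(s)=1-s^2\Var(S_\ell)/2+o(s^2)$,
\[
\limsup_{n\to\infty}\big|\varphi_n(t/\sqrt n)-e^{-t^2\Var(S_\ell)/(2\ell)}\big|\le2t^2(w-w_\ell/\ell).
\]
Letting $\ell\to\infty$ shows that $\varphi_n(t/\sqrt n)\to e^{-t^2\sigma^2/2}$.
\end{proof}

\section{Limiting distribution of the U-statistic}

The main result is Theorem \ref{main}. It rests on a deterministic bound for the kernel and an estimate of the Kolmogorov distance. We write $\nu_n=F_n-F$ and $D_n=D(\nu_n)$.

\subsection{Central limit theorem}

\begin{lemma}\label{quad}
If $\rho$ is a bounded Borel function on $[0,1]^2$ with $\|\rho\|_V<\infty$, then
\[
\Big|\iint\rho(x,y)\,d\nu_n(y)\,d\nu_n(x)\Big|\le\|\rho\|_V\,D_n^2 .
\]
\end{lemma}

\begin{proof}
Let $G(x)=\int\rho(x,y)\,d\nu_n(y)$. For $0=x_0<\dots<x_r=1$, Lemma \ref{koksma} gives
\[
\sum_i|G(x_i)-G(x_{i-1})|\le D_n\sum_i\|\rho(x_i,\cdot)-\rho(x_{i-1},\cdot)\|_V\le D_n\|\rho\|_V .
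\]
The last step holds because dividing each strip $[x_{i-1},x_i]\times[0,1]$ into rectangles gives a division of the square. Hence $\|G\|_V\le D_n\|\rho\|_V$. Now apply Lemma \ref{koksma} to $G$.
\end{proof}

\begin{lemma}\label{ramp}
If $X_1$ has a density bounded by $M$ and $\sum_jc_j<\infty$, then $\sqrt n\,ED_n^2\to0$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge1$. Let $g_k(x)=\min\{1,\max\{0,mx-k\}\}$ be the ramp that rises from $0$ to $1$ on $[k/m,(k+1)/m]$. On $[0,1]$ we have $g_{-1}=1$, $g_m=0$ and
\begin{equation}\label{sum}
g_0(x)+\dots+g_{m-1}(x)=mx .
\end{equation}
Let $I$ be $(t,1]$ or $[t,1]$, and choose $0\le k<m$ with $k/m\le t\le(k+1)/m$. Then $g_{k+1}\le1_I\le g_{k-1}$ on $[0,1]$, and $\int(g_{k-1}-g_{k+1})\,dF\le2M/m$. Therefore
\[
\int g_{k+1}\,d\nu_n-\frac{2M}m\le\nu_n(I)\le\int g_{k-1}\,d\nu_n+\frac{2M}m ,
\]
and so $D_n\le2M/m+\max_{0\le k<m}|\int g_k\,d\nu_n|$. Square this and bound the maximum by the sum. By stationarity and the nonnegativity of the covariances,
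\begin{equation}\label{square}
ED_n^2\le\frac{8M^2}{m^2}+2\sum_{k=0}^{m-1}\Var\Big(\frac1n\sum_{j=1}^ng_k(X_j)\Big)
\le\frac{8M^2}{m^2}+\frac4n\sum_{j=1}^n\sum_{k=0}^{m-1}\Cov\big(g_k(X_1),g_k(X_j)\big).
\end{equation}
The last inner sum is at most $m$, as $0\le g_k\le1$. By association and \eqref{sum}, it also satisfies
\begin{equation}\label{key}
\sum_{k=0}^{m-1}\Cov\big(g_k(X_1),g_k(X_j)\big)\le\sum_{k,l=0}^{m-1}\Cov\big(g_k(X_1),g_l(X_j)\big)=m^2c_j .
\end{equation}
Substituting in \eqref{square},
\[
ED_n^2\le\frac{8M^2}{m^2}+\frac{4m^2}n\sum_{j=1}^\infty\min\Big\{c_j,\frac1m\Big\}.
\]
The series tends to $0$ as $m\to\infty$, by dominated convergence. Taking $m=\lceil An^{1/4}\rceil$ gives $\limsup_n\sqrt n\,ED_n^2\le8M^2/A^2$ for every $A>0$.
\end{proof}

We can now prove the central limit theorem.

\begin{theorem}\label{main}
Let $\{X_n,\,n\ge1\}$ be a stationary associated sequence in $[0,1]$ such that $X_1$ has a bounded density and $\sum_j\Cov(X_1,X_j)<\infty$. Let $\rho$ be a symmetric Borel kernel of bounded Hardy-Krause variation. Suppose that $\rho_1\ll\tilde\rho_1$ for some function $\tilde\rho_1$ with
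\begin{equation}\label{tilde}
\sum_{j=1}^\infty\Cov\big(\tilde\rho_1(X_1),\tilde\rho_1(X_j)\big)<\infty .
\end{equation}
Then $\sigma_U^2=\Var\rho_1(X_1)+2\sum_{j\ge2}\Cov(\rho_1(X_1),\rho_1(X_j))$ converges absolutely, and
\[
\sqrt n\,(U_n-\theta)\xrightarrow{\mathcal L}N(0,4\sigma_U^2).
\]
In particular, $\sqrt n\,(U_n-\theta)/(2\sigma_U)\xrightarrow{\mathcal L}N(0,1)$ when $\sigma_U^2>0$.
\end{theorem}

\begin{proof}
Let $V_n=\iint\rho\,dF_n\,dF_n=\frac{n-1}nU_n+n^{-2}\sum_{j\le n}\rho(X_j,X_j)$, so that $|U_n-V_n|\le2\|\rho\|_\infty/n$. Substituting $F_n=F+\nu_n$ and using symmetry,
\[
V_n=\theta+\frac2n\sum_{j=1}^n\big(\rho_1(X_j)-\theta\big)+\iint\rho\,d\nu_n\,d\nu_n .
\]
By Lemma \ref{quad}, the remainder in \eqref{H} satisfies $|R_n|\le\|\rho\|_VD_n^2+2\|\rho\|_\infty/n$. By Lemma \ref{ramp}, $\sqrt n\,E|R_n|\to0$. The theorem follows from \eqref{H}, Lemma \ref{newman} with $f=\rho_1$, and Slutsky's lemma.
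\end{proof}

\begin{remark}
Theorem \ref{main} contains Theorem 3.3 of Garg and Dewan (2015). They assume $\sum_jc_j^\gamma<\infty$ for some $0<\gamma<1/6$, which implies $\sum_jc_j<\infty$ because $c_j\le c_j^\gamma$. They also assume that $\rho$ is left-continuous. Their kernels are therefore Borel, being pointwise limits of step functions on $(0,1]^2$ and of bounded variation along the two remaining edges. Our other hypotheses are among theirs. The expansion of $\Var U_n$, which they obtain on the way, is not needed here and is not reproved.
\end{remark}

\begin{remark}
Smoothing indicators is a standard device for associated sequences; see Bagai and Prakasa Rao (1991) and Yu (1993). The equality in \eqref{key} is a discrete form of Hoeffding's covariance identity (see Lehmann (1966)). The usual covariance bound for Lipschitz functions gives $m^2c_j$ for \emph{each} term on the left of \eqref{key}, and so loses a factor $m$. We have not found Lemma \ref{ramp}, or this use of \eqref{key}, in earlier work.
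\end{remark}

\subsection{Kernels of higher degree}

The same lemmas apply to a symmetric Borel kernel $\rho$ of degree $d\ge3$ with $\|\rho\|_{HK}<\infty$. Now $U_n$ is the average of $\rho$ over the $d$-element subsets of the sample, $\rho_1(x)=\int\rho(x,\cdot)\,dF^{\otimes(d-1)}$ and $\theta=\int\rho_1\,dF$.

\begin{theorem}
For such a kernel, the remaining hypotheses of Theorem \ref{main} imply that $\sqrt n\,(U_n-\theta)\xrightarrow{\mathcal L}N(0,d^2\sigma_U^2)$.
\end{theorem}

\begin{proof}
Fix $z=(z_3,\dots,z_d)$. Evaluation at $z_i$ equals evaluation at $1$ minus the difference over $[z_i,1]$. Hence, for a rectangle $B\subseteq[0,1]^2$,
\[
\Delta_B\,\rho(\cdot,\cdot,z)=\sum_{J\subseteq\{3,\dots,d\}}(-1)^{|J|}\,\Delta_{B\times\prod_{i\in J}[z_i,1]}\;\rho^{\{1,2\}\cup J},
\]
which shows that $\|\rho(\cdot,\cdot,z)\|_V\le\|\rho\|_{HK}$. Next, write
\[
F_n^{\otimes d}=F^{\otimes d}+\sum_{j=1}^dF_n^{\otimes(j-1)}\otimes\nu_n\otimes F^{\otimes(d-j)},
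\]
and expand each $F_n^{\otimes(j-1)}$ in the same way. By symmetry, $\int\rho\,dF_n^{\otimes d}-\theta-d\int\rho_1\,d\nu_n$ is then a sum of $\binom d2$ integrals of $\rho$. Each is taken against two factors $\nu_n$ and $d-2$ probability measures, so by Lemma \ref{quad} it is at most $\|\rho\|_{HK}D_n^2$ in absolute value. Finally, $U_n-\int\rho\,dF_n^{\otimes d}=O(1/n)$ uniformly, because $\rho$ is bounded and a fraction $O(1/n)$ of the index tuples have a repeated entry. Lemmas \ref{ramp} and \ref{newman} complete the proof as before.
\end{proof}

\section{Application to Gini's mean difference}

Gini's mean difference is the U-statistic with kernel $\rho(x,y)=|x-y|$. The next result weakens the covariance condition in Theorem 4.1 of Garg and Dewan (2015) to the one in Newman's theorem for the sample mean.

\begin{theorem}
Let $\{X_n,\,n\ge1\}$ be a bounded stationary associated sequence with a bounded marginal density and $\sum_j\Cov(X_1,X_j)<\infty$. Then Gini's mean difference satisfies $\sqrt n\,(U_n-\theta)\xrightarrow{\mathcal L}N(0,4\sigma_U^2)$.
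\end{theorem}

\begin{proof}
Rescale to $[0,1]$. Convexity of $|\cdot|$ gives $\Delta_B\rho\le0$ for every rectangle $B$. Hence $\|\rho\|_V=|\Delta_{[0,1]^2}\rho|=2$ and $\|\rho\|_{HK}=4$. The function $\rho_1$ is $1$-Lipschitz, so $\rho_1\ll\tilde\rho_1$ with $\tilde\rho_1(x)=x$, and \eqref{tilde} holds. Theorem \ref{main} applies.
\end{proof}

\section{Conclusions}

For a kernel of bounded Hardy-Krause variation, two applications of Koksma's one-dimensional inequality bound the remainder in Hoeffding's decomposition by the squared Kolmogorov distance. That distance is estimated directly from the definition of association, using two observations at a time. This proves the central limit theorem of Garg and Dewan (2015) with the exponent $\gamma<1/6$ replaced by $1$, and without any continuity assumption on the kernel.

\section*{References}
{\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
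\item Bagai, I. and Prakasa Rao, B. L. S. (1991). Estimation of the survival function for stationary associated processes. \emph{Statist. Probab. Lett.} 12, 385--391.
\item Beare, B. K. (2009). A generalization of Hoeffding's lemma, and a new class of covariance inequalities. \emph{Statist. Probab. Lett.} 79, 637--642.
\item Beutner, E. and Z\"ahle, H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. \emph{Bernoulli} 18, 803--822.
\item Beutner, E. and Z\"ahle, H. (2014). Continuous mapping approach to the asymptotics of U- and V-statistics. \emph{Bernoulli} 20, 846--877.
\item Demichev, V. (2014). An optimal estimate for the covariance of indicator functions of associated random variables. \emph{Theory Probab. Appl.} 58, 675--683.
\item Dewan, I. and Prakasa Rao, B. L. S. (2001). Asymptotic normality for U-statistics of associated random variables. \emph{J. Statist. Plann. Inference} 97, 201--225.
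\item Dewan, I. and Prakasa Rao, B. L. S. (2002). Central limit theorem for U-statistics of associated random variables. \emph{Statist. Probab. Lett.} 57, 9--15.
\item Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
\item Garg, M. and Dewan, I. (2015). On asymptotic behavior of U-statistics for associated random variables. arXiv:1501.00868.
\item Garg, M. and Dewan, I. (2018a). On limiting distribution of U-statistics based on associated random variables. \emph{Statist. Probab. Lett.} 132, 7--16.
\item Garg, M. and Dewan, I. (2018b). Testing for exponentiality for stationary associated random variables. arXiv:1809.01223.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Koksma, J. F. (1942/43). Een algemeene stelling uit de theorie der gelijkmatige verdeeling modulo 1. \emph{Mathematica B (Zutphen)} 11, 7--11.
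\item Lebowitz, J. L. (1972). Bounds on the correlations and analyticity properties of ferromagnetic Ising spin systems. \emph{Comm. Math. Phys.} 28, 313--321.
\item Lehmann, E. L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} 37, 1137--1153.
\item Louhichi, S. (2000). Weak convergence for empirical processes of associated sequences. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 547--567.
\item Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.
\item Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser. 5, 127--140.
\item Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley, New York.
\item Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. \emph{Ann. Probab.} 24, 2098--2127.
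\item Yu, H. (1993). A Glivenko-Cantelli lemma and weak convergence for empirical processes of associated sequences. \emph{Probab. Theory Related Fields} 95, 357--370.
\end{list}}

\end{document}
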